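\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dQ}{\mathtt{d}_{Q}}

\title{A Short Proof that Landmark Distances for Trajectories are Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Phillips and Tang that their two landmark distances are metrics on $\tau$-separated piecewise-linear curves when the landmarks form a grid of side at most $\tau/16$. The proof treats both distances at once and needs no case analysis on angles. Its one lemma says that a nonzero affine function cannot vanish at a point while staying nonnegative on the landmarks around it. The grid structure is never used, so the theorem extends to every landmark set of comparable density.
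\end{abstract}

\section{Introduction}

A trajectory in the plane can be summarized by its distances to a fixed finite set $Q$ of landmarks. Phillips and Tang~\cite{PT19} compare two trajectories through these vectors, which gives a distance $\dQ$, or through the nearest points themselves, which gives a distance $\dQ^\pi$. Symmetry and the triangle inequality come for free. Their main theorem is that the summary also loses nothing: if the critical points of the curves are well separated and $Q$ is a fine grid, then different curves are at positive distance.

\paragraph{The difficulty.}
One distance value says that the curve touches a certain circle, but not where. The proof in~\cite{PT19} surrounds each critical point with enough circles to force the curve through it. The right arrangement depends on the shape of the corner, since a sharp corner may have no landmark inside it, and a flat corner may be the nearest point of no landmark. For $\dQ$ this leads to a covering lemma for three discs and then to three cases (an end, an angle at most $\pi/4$, a larger angle), with up to nine circles in a case. A separate four-step argument handles $\dQ^\pi$.

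\paragraph{Main results.}
We prove the full theorem, with its constant, by identifying segments first. On the outer side of a segment the distance to the curve is an affine function, whatever the adjacent angle may be. Comparing two such functions (Section~\ref{sec:warm}) shows that each segment of one curve overlaps a segment of the other. One more landmark then shows that overlapping segments are equal (Section~\ref{sec:curves}). All we ask of $Q$ is that it meet every open disc of radius $\tau/22$ in the domain, which the grid of~\cite{PT19} does. The proof relies on no earlier result.

\section{Warm Up: Affine Functions on Landmarks}
\label{sec:warm}

Write $B(q,r)$ for the closed disc with center $q$ and radius $r$. If two differentiable functions agree at a point and one lies above the other nearby, then their gradients agree there. We need a discrete form of this familiar fact.

\begin{lemma}\label{lem:affine}
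Suppose $Q$ meets every open unit disc contained in $B(q,2)$. If $\varphi:\R^2\to\R$ is affine, $\varphi(q)=0$, and $\varphi\ge0$ on $Q\cap B(q,2)$, then $\varphi$ is identically zero.
\end{lemma}

\begin{proof}
Otherwise $\varphi$ is negative on an open half of $B(q,2)$. This half contains an open unit disc, and hence a point of $Q$.
\end{proof}

\section{Landmark Distances Between Trajectories}
\label{sec:curves}

We recall the setting of~\cite{PT19}. A curve $\gamma\subset\R^2$ with \emph{critical points} $c_0,\dots,c_k$ is the union of the \emph{segments} $c_{i-1}c_i$ for $1\le i\le k$. Reversing the sequence gives the same curve, and self-crossings are allowed. Given landmarks $Q=\{q_1,\dots,q_n\}$, let $p_i$ be a point of $\gamma$ nearest to $q_i$, with ties broken by any fixed rule, and let $v_i=\|q_i-p_i\|$. With primes marking the same quantities for a second curve $\gamma'$, the two distances are
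\[
\dQ(\gamma,\gamma')=\Big(\frac1n\sum_{i=1}^n(v_i-v_i')^2\Big)^{1/2},
\qquad
\dQ^\pi(\gamma,\gamma')=\frac1n\sum_{i=1}^n\|p_i-p_i'\|.
\]

\subsection{Metric Properties}

Fix $\tau>0$ and a bounded region $\Omega\subset\R^2$. The family $\Gamma_\tau(\Omega)$ consists of the curves that have $B(c,\tau)\subset\Omega$ for each critical point $c$ and that satisfy two restrictions.
\begin{itemize}
\item[(R1)] Consecutive segments meet at an angle in $(0,\pi)$, so they lie on different lines.
\item[(R2)] For each critical point $c$, the only segments that meet $B(c,\tau)$ are the one or two incident to $c$. Any two critical points are at distance at least $\tau$.
\end{itemize}
The second sentence of (R2) is stated in~\cite{PT19} as a consequence of the first. It does follow unless the curve is a single segment, and Appendix~\ref{app:short} shows that the theorem also holds when short single segments are admitted. Let $G_\eta=\eta\mathbb{Z}^2$.

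\begin{theorem}\label{thm:main}
If the finite set $Q$ meets every open disc of radius $\tau/22$ contained in $\Omega$, then $\dQ$ and $\dQ^\pi$ are metrics on $\Gamma_\tau(\Omega)$. In particular, this holds when $Q=G_\eta\cap\Omega$ with $\eta\le\tau/16$.
\end{theorem}

The last assertion is Theorem~3.1 of~\cite{PT19}. It follows from the first because every point of the plane is within $\eta/\sqrt2$ of $G_\eta$, and $16\sqrt2>22$.

\begin{proof}
Rescale so that $\tau=22$. Every open unit disc in $\Omega$ now contains a landmark. Both distances are pseudometrics, since each is a norm of a difference of vectors. Suppose one of them vanishes on $\gamma,\gamma'\in\Gamma_\tau(\Omega)$, and let $v(z)$ and $v'(z)$ be the distances from a point $z$ to $\gamma$ and to $\gamma'$. Equal nearest points give equal distances, so in either case
\[
v=v' \quad\text{on } Q.
\]
We must show that $\gamma=\gamma'$. Say that two segments \emph{overlap} if they are collinear and have a common interior point.

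For a segment $s$ of $\gamma$ with endpoint $c$, the \emph{frame of $(c,s)$} is a Cartesian coordinate system $(x,y)$ with origin $c$, in which $s$ runs along the positive $x$-axis and the other segment at $c$, if there is one, runs into $y<0$. Such a frame exists by (R1). By (R2), the part of $\gamma$ in the half-disc $B(c,22)\cap\{y\ge0\}$ is exactly $[0,22]\times\{0\}$. Therefore
\begin{equation}\label{eq:height}
\text{if $\|z\|\le16$ and $0\le y(z)\le6$, then $v(z)\ge y(z)$, with equality exactly when $x(z)\ge0$.}
\end{equation}
Indeed, $B(z,y(z))$ lies in that half-disc and meets the $x$-axis only at $(x(z),0)$.

\medskip\noindent
\underline{Step 1:} \emph{If $s$ is a segment of $\gamma$ with endpoint $c$, then some segment $s'$ of $\gamma'$ overlaps $s$ and passes within distance $13$ of $c$.}

Work in the frame of $(c,s)$. The open discs of radius $5.5$ about $(1,3)$ and $(12,3)$ are disjoint, and any two points of their union are less than $22$ apart. By (R2), one of them contains no critical point of $\gamma'$. Choose a landmark $q$ at distance less than $1$ from its center. Then
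\[
0<x(q)<13,\qquad 2<y(q)<4,\qquad \|q\|<14,
\]
so \eqref{eq:height} applies throughout $B(q,2)$. In particular, $v'(q)=v(q)=y(q)$.

Let $p$ be a point of $\gamma'$ nearest to $q$, and let $s'$ be a segment of $\gamma'$ containing $p$. We have $\|q-p\|=y(q)<4$, while both endpoints of $s'$ are more than $4.5$ from $q$. So $p$ is interior to $s'$, the vector $q-p$ is perpendicular to $s'$, and $s'$ extends more than $\sqrt{4.5^2-4^2}>2$ on each side of $p$. Thus $B(q,2)$ projects orthogonally into $s'$. It also lies on one side of $s'$, because $\|q-p\|>2$. On this disc the distance to $s'$ therefore equals an affine function $a$, the signed distance to the line of $s'$. Every landmark $z\in B(q,2)$ satisfies
\[
a(z)\;\ge\;v'(z)\;=\;v(z)\;\ge\;y(z),
\]
with equality at $z=q$. Lemma~\ref{lem:affine} gives $a=y$ identically. Hence $s'$ lies on the $x$-axis, and $p=(x(q),0)$ is interior to both $s$ and $s'$ and is within $13$ of $c$.

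\medskip\noindent
\underline{Step 2:} \emph{If a segment $s$ of $\gamma$ overlaps a segment $s'$ of $\gamma'$, then $s=s'$.}

If not, an endpoint of one is interior to the other. The hypotheses are symmetric in $\gamma$ and $\gamma'$, so we may assume that an endpoint $c$ of $s$ is interior to $s'$. In the frame of $(c,s)$, the segment $s'$ has an endpoint $c'$ on the negative $x$-axis. Choose a landmark $q$ at distance less than $1$ from $(-1,1)$, so that $-2<x(q)<0<y(q)<2$. It tells us two things.
\begin{itemize}
\item By \eqref{eq:height}, $v'(q)=v(q)>y(q)$. So $s'$ does not reach $(x(q),0)$, and $\|c'-c\|<2$.
\item The point of $s$ nearest to $q$ is $c$, and points of $s'$ just left of $c$ are nearer still. So $v(q)=v'(q)<\|q-c\|<3$, and a point of $\gamma$ nearest to $q$ lies in $B(c,6)$ but not on $s$. By (R2), $\gamma$ has a second segment $t$ at $c$.
\end{itemize}
Step 1, applied to $t$ and $c$, gives a segment $t'$ of $\gamma'$ on the line of $t$ that passes within $13$ of $c$, and hence within $15$ of $c'$. By (R2) for $\gamma'$, the point $c'$ is an endpoint of $t'$. The line of $t$ thus contains both $c$ and $c'$, so it is the line of $s$. This contradicts (R1).

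\medskip
By Steps 1 and 2, each segment of $\gamma$ is a segment of $\gamma'$, and the converse holds by symmetry. The critical points of a curve are distinct, so its segments are the edges of a path graph, and they determine the sequence of critical points up to reversal. Hence $\gamma=\gamma'$.
\end{proof}

\paragraph{Remark.}
The proof uses only the equality $v=v'$ on $Q$. It therefore applies unchanged when the landmarks carry positive weights, or when the vectors $(v_i)$ are compared in another norm.

\section{Related Work on Landmarks and Reconstruction}

The distances, the family $\Gamma_\tau(\Omega)$, and the grid case of Theorem~\ref{thm:main} are due to Phillips and Tang~\cite{PT19}. We keep two ideas from their proof: to work near a critical point, where (R2) leaves at most two segments, and to use the tangency of a segment to the empty circle around a landmark. What differs is the comparison of affine functions, made at a place chosen to avoid the critical points of the second curve. This replaces their arrangements of circles.

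In a companion paper~\cite{PT20}, the same authors reconstruct a curve from its distances to a sufficiently fine grid. That result implies the metric property for such grids, and it supplies an algorithm, which we do not. They also suggest there that a point in each small cell should serve as well as an exact grid; Theorem~\ref{thm:main} confirms this for uniqueness. Phillips and Pourmahmood-Aghababa~\cite{PP21} introduce a signed variant of $\dQ$ and follow~\cite{PT19} for its metric property. The empty tangent balls given by samples of a distance function are also used for surface reconstruction in graphics~\cite{SBS23}.

\section{Conclusion and Discussion}

The metric property of $\dQ$ and $\dQ^\pi$ comes from two local facts. The landmarks beside a segment determine its line, and one landmark behind an endpoint, together with separation, prevents a competing segment from running past it. The constant $22$ was chosen to cover the grid of~\cite{PT19} with easy arithmetic, and we do not claim that it is best possible.

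\appendix

\section{Metric Property for Short Single Segments}
\label{app:short}

Suppose only the first sentence of (R2) is imposed. If a curve has at least two segments, then for any two of its critical points some segment is incident to one and not to the other, so they are more than $\tau$ apart. The only new curves are therefore single segments of length less than $\tau$. We show that Theorem~\ref{thm:main} covers them too. As before, let $\tau=22$ and $v=v'$ on $Q$.

We claim that the two ends of either curve lie on the other curve. (In~\cite{PT19} the three-disc lemma serves this purpose.) Let $c$ be an end of $\gamma$, place it at the origin with its segment along the positive $x$-axis, and choose a landmark $q$ at distance less than $1$ from $(-3,0)$. Each $z\in B(q,2)$ has $x(z)<0$ and $\|z\|<6$, so by (R2) its nearest point on $\gamma$ is $c$. Let $p$ be a point of $\gamma'$ nearest to $q$. Every landmark $z\in B(q,2)$ satisfies
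\[
\|z-p\|\;\ge\;v'(z)\;=\;v(z)\;=\;\|z-c\|,
\]
with equality at $z=q$. Lemma~\ref{lem:affine}, applied to the affine function $\|z-p\|^2-\|z-c\|^2$, gives $c=p\in\gamma'$. The claim follows by symmetry.

Now let $\gamma$ be a single segment shorter than $\tau$. The ends of $\gamma'$ lie on $\gamma$, so they are less than $\tau$ apart, and $\gamma'$ is a single segment as well. Each of the two segments contains the ends of the other, so $\gamma=\gamma'$. \qed

\end{document}
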